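\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\bf A Cube-Root Law for the Cost of Exploration\\ in the Optimal Dividend Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much dividend value is lost by the Gibbs policy that entropy-regularized policy iteration is designed to learn. The surplus is a Brownian motion with constant drift $\mu>0$, the dividend rate is bounded by $a>2\mu$, the initial surplus is fixed, and the discount rate $c$ is small. For temperatures $\lambda$ in a bounded range, which is arbitrary if $\mu\ge1/2$ and subject to an explicit condition otherwise, the loss is of exact order $\min\{\lambda/c,(\lambda/c)^{1/3}\}$. When $\lambda/c\to\infty$ we find the leading constant, which involves the first zero of the Airy function. The loss then comes from an excess reserve whose rescaled law converges to the stationary law of the Ferrari--Spohn diffusion. In the same regime the greedy version of the policy does much worse, with a loss of order $\lambda/c$. Finally, we fix the temperature and truncate trajectories at independent exponential times with a large mean $T$. The resulting policy earns a fraction of the optimal dividends that tends to one if and only if $cT^2\to\infty$, although recovering the value function requires $cT\to\infty$.
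\end{abstract}

\noindent{\bf Keywords.} Optimal dividends, entropy regularization, cost of exploration, truncation horizon, Airy function.

\noindent{\it 2020 AMS Mathematics subject classification:} 93E20, 91G05, 34E15.

\section{Introduction}

Dividend optimization entered risk theory with de Finetti \cite{deF}. For a Brownian surplus and a bounded dividend rate, the optimal policy pays nothing below a threshold and the maximal rate above it \cite{AT,JS}. The threshold depends on the model parameters. Bai, Gamage, Ma and Wang \cite{BGMW} proposed to learn a policy without these parameters, using the exploratory framework of \cite{WZZ}. They add the entropy of a randomized dividend rate to the reward, with a temperature $\lambda$, and run policy iteration on trajectories truncated at a horizon $T$. Extensions are given in \cite{GLH,HZ}.

The convergence theorem of \cite{BGMW} identifies the limit of the exact iteration as the optimizer $\pi_\lambda$ of the regularized problem. It does not say how much in dividends $\pi_\lambda$ gives up. This loss belongs to the limit itself, so neither more accurate evaluation nor further iterations remove it. The horizon is chosen in \cite[Remark 5.6]{BGMW} to be at least of order $1/c$, where $c$ is the discount rate. The experiments there use $c=10$. We ask what the choices of $\lambda$ and $T$ cost when $c$ is small, as it is for a firm that values its distant future.

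The known estimates suggest a loss proportional to $\lambda/c$. For linear-quadratic problems the cost of exploration is exactly $\lambda/(2c)$ \cite{WZZ}. Bounds that are linear in $\lambda$ up to logarithms are proved in \cite{TZZ} for temperature control, in \cite{SSZ} for exit time problems, and in \cite{Dong} for switching problems. Regularized and classical feedback controls are compared in \cite{PZZ}, with constants that depend on a lower bound for the discount rate. To our knowledge, matching bounds in $\lambda$ and $c$ jointly have not been obtained for the dividend problem.

We prove such bounds, and they are not linear. We assume constant coefficients, a maximal dividend rate larger than twice the drift, a fixed initial surplus, small $c$, and temperatures in the range of Assumption \ref{A}. Our results are the following.

First, $\pi_\lambda$ loses an amount of exact order $\min\{\lambda/c,(\lambda/c)^{1/3}\}$. As $\lambda/c\to\infty$ we obtain the leading constant (Theorem \ref{main}) and the limiting law of the reserve (Theorem \ref{reserve}). At a fixed temperature the policy holds a reserve of order $c^{-1/3}$, whereas the optimal reserve is of order $\ln(1/c)$. Second, the usual remedy of acting greedily after training makes matters worse: as $\lambda/c\to\infty$, it raises the loss to order $\lambda/c$ (Theorem \ref{greedy}). Third, at a fixed temperature and with truncation at an exponential time of large mean $T$, the horizon can be reduced from order $1/c$ to anything much larger than $c^{-1/2}$, and no further, while keeping asymptotically all the dividends (Theorem \ref{horizon}).

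The exponent $1/3$ has a simple heuristic explanation. Entropy favors a steady payout, under which the surplus has no drift. Confining the surplus to a band of width $\ell$ takes a drift of order $1/\ell$, which costs about $\lambda/(c\ell^2)$ in discounted entropy. The band itself costs about $\ell$ in lost interest. The two balance at $\ell\asymp(\lambda/c)^{1/3}$.

Several ingredients come from elsewhere. The same balance gives a cube root in the dynamic pricing of queues \cite{KR}, and the limiting law of the reserve is that of Ferrari and Spohn \cite{FS}. The regularized problem amounts to maximizing a concave utility of the dividend rate, a class studied in \cite{HS}. After rescaling, its HJB equation is a slow--fast system near a fold, where Riccati limits and the first Airy zero are classical \cite{KS,MR}. We give a direct proof, because we need uniformity in $\lambda$ and must follow the solution from the fold all the way to the ruin boundary. To separate dividends from entropy we differentiate the asymptotics of a convex function, as in Griffiths' lemma \cite{Gr}. Planning with an artificially short horizon is studied for finite decision processes in \cite{JKSL}.

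We fix notation and recall the classical solution in \S2. The regularized value function is analyzed in \S3. The cost of the temperature is computed in \S4, and that of the horizon in \S5. The Appendix treats bounded $\lambda/c$.

\section{Preliminaries and Problem Formulation}

Let $W$ be a standard Brownian motion. A \emph{policy} is a progressively measurable process $\pi=(\pi_t)$ of probability measures on $[0,a]$. With $\alpha_t=\int w\,\pi_t(dw)$, the surplus and the ruin time are
\[
dX_t=(\mu-\alpha_t)\,dt+\sigma\,dW_t,\quad X_0=x>0,\qquad \tau=\inf\{t:X_t\le0\}.
\]
Every measurable feedback rule defines a policy, since the drift is bounded \cite{Zv}. We shall use It\^o's formula for $C^1$ functions with a bounded, piecewise continuous second derivative. Let $\cH(\pi_t)=-\int\pi_t\ln\pi_t\,dw$ be the entropy, equal to $-\infty$ if $\pi_t$ has no density. Define
\begin{align*}
D(x,\pi)&=\E\int_0^\tau e^{-ct}\alpha_t\,dt, & S(x,\pi)&=\E\int_0^\tau e^{-ct}\cH(\pi_t)\,dt,\\
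\Theta(x,\pi)&=\E\int_0^\tau e^{-ct}\,dt, & M(x,\pi)&=\E\int_0^\tau ce^{-ct}X_t\,dt.
\end{align*}
Thus $D$ is the dividend value and $M$ is the interest lost on the reserve. It\^o's formula for $e^{-ct}X_t$ gives
\begin{equation}\label{budget}
D=x+\mu\Theta-M.
\end{equation}
The classical and the regularized value functions are
\[
V_0(x)=\sup_\pi D(x,\pi),\qquad V_\lambda(x)=\sup_\pi\{D(x,\pi)+\lambda S(x,\pi)\}.
\]
The second supremum is attained by the \emph{Gibbs policy} $\pi_\lambda$, whose density at surplus $z$ is proportional to $e^{w(1-V_\lambda'(z))/\lambda}$ (see \cite{BGMW}, or Lemma \ref{hjb} below). We study its \emph{dividend loss}
\[
\cE(\lambda,c)=V_0(x)-D(x,\pi_\lambda).
\]

Suppose that $a>2\mu>0$. There is a unique $\theta>0$ for which the density $\nu(w)\propto e^{-\theta w}$ on $[0,a]$ has mean $\mu$. Let $s^2$ be its variance and $h=\cH(\nu)$ its entropy. The following assumption is in force throughout.

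\begin{assum}\label{A}
(i) $\mu>0$, $\sigma>0$ and $a>2\mu$. (ii) $0<\lambda\le\bar\lambda$, where $\bar\lambda$ is fixed and $\mu+\bar\lambda h>0$.
\end{assum}

The bound $a>2\mu$ is also assumed in \cite{BGMW}. Since $\nu$ has the largest entropy among densities on $[0,a]$ with mean $\mu$, we have $h\ge\ln(2\mu)$. Hence (ii) allows every $\bar\lambda$ when $\mu\ge1/2$. Remark \ref{rem} explains why a condition of this kind is needed.

The initial surplus $x$ is fixed. Constants $C$, and those implied by $O$ and $\asymp$, do not depend on $\lambda$ or $c$. We write
\[
\gamma=\frac{2\mu}{\sigma^2},\qquad \chi=1-e^{-\gamma x},\qquad B=\frac2\gamma\ln\frac1c .
\]
Let $-\omega=-2.338\ldots$ be the largest zero of the Airy function $\Ai$, and let $-\omega'=-1.018\ldots$ be the only critical point of $\Ai$ in $(-\omega,\infty)$.

We now recall the classical solution \cite{AT,JS}. Let $\gamma_+>0>-\gamma_-$ be the roots of $\frac12\sigma^2r^2+\mu r=c$, and let $-k$ be the negative root of $\frac12\sigma^2r^2+(\mu-a)r=c$. The policy $\pi^b$ that pays $a\one_{\{X_t>b\}}$ has
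\begin{equation}\label{Db}
D(x,\pi^b)=\frac{ak}{c}\,\frac{e^{\gamma_+x}-e^{-\gamma_-x}}{(\gamma_++k)e^{\gamma_+b}+(\gamma_--k)e^{-\gamma_-b}},\qquad x\le b.
\end{equation}
For small $c$ the optimal policy is $\pi^{b_0}$, where
\[
b_0=\frac1{\gamma_++\gamma_-}\ln\frac{\gamma_-(\gamma_--k)}{\gamma_+(\gamma_++k)}.
\]
The function $V_0$ is concave and $C^2$, it satisfies $V_0'(z)=e^{-k(z-b_0)}$ for $z\ge b_0$, and
\begin{equation}\label{hjb0}
\tfrac12\sigma^2V_0''+\mu V_0'+a(1-V_0')^+=cV_0.
\end{equation}
As $c\to0$ we have $\gamma_+=c/\mu+O(c^2)$, $k=c/(a-\mu)+O(c^2)$ and $\gamma_-=\gamma+\gamma_+$. Consequently $b_0=B+O(1)$. If $B-C\le b\le C/c$, the second term in the denominator of \eqref{Db} is $O(c^2)$. Therefore, for such $b$,
\begin{equation}\label{V0}
D(x,\pi^b)=\chi\frac\mu c\,e^{-cb/\mu}+O(1),\qquad\text{and in particular}\qquad V_0(x)=\chi\Big(\frac\mu c-B\Big)+O(1).
\end{equation}

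\section{The Value Function and Its Asymptotics}

We first rewrite the entropy in terms of the relative entropy with respect to $\nu$. Put $K(x,\pi)=\E\int_0^\tau e^{-ct}\KL(\pi_t|\nu)\,dt$. Since $\cH(\pi_t)=h+\theta(\alpha_t-\mu)-\KL(\pi_t|\nu)$,
\begin{equation}\label{reduce}
\frac{D+\lambda S}{1+\lambda\theta}=D+(\eta-\mu)\Theta-\beta K,\qquad
\eta=\frac{\mu+\lambda h}{1+\lambda\theta},\quad \beta=\frac{\lambda}{1+\lambda\theta}.
\end{equation}
It will be useful to vary $\eta$ and $\beta$ independently. For arbitrary $\eta,\beta>0$ let
\begin{equation}\label{U}
U(x)=U(x;\eta,\beta)=\sup_\pi\{D+(\eta-\mu)\Theta-\beta K\}.
\end{equation}
The Hamiltonian of this problem is built from
\[
g(q)=\ln\int_0^ae^{q(\mu-w)}\nu(w)\,dw,\qquad q\in\R.
\]
This function is smooth, with $g''>0$, $g(0)=g'(0)=0$, $g''(0)=s^2$ and $\mu-a<g'<\mu$. As $\nu$ is bounded below,
\begin{equation}\label{Gamma}
0\le\Gamma(q):=\mu q-g(q)\le C+\ln(1+q),\qquad q\ge0.
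\end{equation}

\begin{lem}\label{hjb}
For all $\eta,\beta,c>0$, the function $U$ extends to a smooth solution on $\R$ of
\begin{equation}\label{ode}
\tfrac12\sigma^2U''+\eta+\beta g(q)=cU,\qquad q:=\frac{U'-1}{\beta},\qquad U(0)=0.
\end{equation}
It is bounded on $\R_+$, and $U''<0$, $U'(-\infty)=\infty$, $U'(\infty)=0$. The supremum in \eqref{U} is attained by the feedback density proportional to $e^{-q(z)w}\nu(w)$. Under this policy the surplus has generator $\cL=\frac12\sigma^2\partial^2+g'(q)\partial$, and $\cL U'=cU'$.
\end{lem}

\begin{proof}
View the differential equation in \eqref{ode} as an autonomous system for $(U,p)$, where $p=U'$. The vector field is globally Lipschitz. It has the equilibrium $(U_\infty,0)$, with $U_\infty=(\eta+\beta g(-1/\beta))/c>0$. This is a saddle, because the Jacobian determinant is $-2c/\sigma^2$. Take a solution on the branch of the stable manifold where $p>0$. It is defined on $\R$, and $p>0>p'$ near $+\infty$.

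Differentiating the equation gives $\frac12\sigma^2p''+g'(q)p'=cp$. If $p'$ vanished somewhere, then at its largest zero we would have $p>0$ and hence $p''>0$. This is impossible, since $p'<0$ to the right of that point. So $p>0>p'$ on $\R$, and $U$ increases from $-\infty$ to $U_\infty$. We translate the solution so that $U(0)=0$. From $\frac12\sigma^2U''\le cU$ we get $U'(-\infty)=\infty$.

By the Gibbs variational formula, $q(\mu-\alpha_t)-\KL(\pi_t|\nu)\le g(q)$, with equality for the stated density, whose drift is $g'(q)$. Since $U$ and $U'$ are bounded on $\R_+$, It\^o's formula for $e^{-ct}U(X_t)$ identifies the solution with \eqref{U}.
\end{proof}

For the parameters in \eqref{reduce} we have $V_\lambda=(1+\lambda\theta)U$ and $\theta+q=(V_\lambda'-1)/\lambda$. The policy of Lemma \ref{hjb} is then $\pi_\lambda$.

Set
\[
\rho=\frac\beta c,\qquad \ell=\Big(\frac{\sigma^4\rho}{2s^2}\Big)^{1/3},
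\]
and consider the regime
\begin{equation}\label{R}
\rho\to\infty,\qquad \beta\text{ bounded},\qquad \eta\text{ in a compact subset of }(0,\infty).
\end{equation}
In this regime $c\to0$ and $\ell=O(c^{-1/3})$. We argue along an arbitrary sequence of parameters, so all estimates are uniform. With $y=U-\eta/c$, equation \eqref{ode} reads
\begin{equation}\label{sys}
\tfrac12\sigma^2q'=\frac y\rho-g(q),\qquad y'=1+\beta q>0.
\end{equation}
The function $q$ decreases from $\infty$ to $-1/\beta$. Define $z_1<z_0$ by $q(z_1)=1$ and $q(z_0)=0$. Since $q'(z_0)<0$, we have $y<0$ on $(-\infty,z_0]$.

\begin{prop}\label{asy}
In the regime \eqref{R} the following statements hold.

(i) $g(q(z))\le(z-z_0)/\rho$ for $z\ge z_0$.

(ii) $z_0=B+(\omega-\omega')\ell+o(\ell)$ and $y(z_0)=O(\ell)$. Locally uniformly in $t>\omega'-\omega$,
\[
q(z_0+\ell t)\to0,\qquad \frac{\ell}{\sigma^2}\,g'\big(q(z_0+\ell t)\big)\to\frac{\Ai'(t-\omega')}{\Ai(t-\omega')}.
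\]

(iii) $z_1\to\infty$, $z_1=O(\ln(1/c))$, and $\beta q(z)\asymp e^{-\gamma z}/c$ uniformly on $[0,z_1]$.

(iv) For each fixed $z\ge0$ we have $cU'(z)\to\gamma\eta e^{-\gamma z}$, in the sense that the difference tends to zero. Moreover,
\begin{equation}\label{Uasy}
U(x)=\chi\Big(\frac\eta c-B-\omega\ell\Big)+o(\ell).
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: proof of (i).} On $[z_0,\infty)$ let $n=-q'>0$ and $G=(g(q))'=|g'(q)|\,n$. Differentiating \eqref{sys} and using $q\le0$, we get
\[
\tfrac12\sigma^2n'=G-\frac{1+\beta q}\rho\ge G-\frac1\rho.
\]
Suppose that $G>1/\rho$ at some point. As long as this inequality holds, both $n$ and $|g'(q)|$ increase, and so does $G$. The inequality therefore persists, $n$ stays bounded away from zero, and $q\to-\infty$. This contradicts $q>-1/\beta$. Hence $G\le1/\rho$, which gives (i).

\emph{Step 2: the Airy limit.} Put $\delta=\sigma^2/(s^2\ell)$, $Q(t)=q(z_0+\ell t)/\delta$ and $Y(t)=y(z_0+\ell t)/\ell$. By the choice of $\ell$, \eqref{sys} becomes
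\[
Q'=Y-g_\delta(Q),\qquad Y'=1+\beta\delta Q,\qquad Q(0)=0,\qquad g_\delta(Q):=\frac{2g(\delta Q)}{s^2\delta^2}.
\]
Here $g_\delta(Q)\to Q^2$ in $C^1_{\rm loc}$. By Step 1, $Q\le0$ and $g_\delta(Q(t))\le t$ for $t\ge0$. In particular $Q(1)\ge-2$ for large $\rho$. Also $Q(1)\le\int_0^1Y\le Y(0)+\frac12$. Thus $-\frac52\le Y(0)<0$.

Let $Y_0$ be a subsequential limit of $Y(0)$, and let $Q_\infty$ be the maximal solution of
\[
Q_\infty'=Y_0+t-Q_\infty^2,\qquad Q_\infty(0)=0.
\]
Along the subsequence, $Q\to Q_\infty$ on compact subsets of its interval of existence, by continuous dependence. There $-\sqrt t\le Q_\infty(t)\le0$ for $t\ge0$, so this interval contains $[0,\infty)$. The function $\psi(t)=\exp\int_0^tQ_\infty$ solves $\psi''=(Y_0+t)\psi$ and satisfies $0<\psi\le1$ on $[0,\infty)$. It is therefore a multiple of $\Ai(Y_0+t)$. Positivity gives $Y_0>-\omega$, and $\psi'(0)=0$ gives $Y_0=-\omega'$. Hence, along the whole sequence,
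\begin{equation}\label{airy}
Q(t)\to\frac{\Ai'(t-\omega')}{\Ai(t-\omega')},\qquad Y(t)\to t-\omega',\qquad\text{locally uniformly in }t>\omega'-\omega.
\end{equation}
Since $g'(\delta Q)=s^2\delta Q+O(\delta^2Q^2)$, this proves (ii), apart from the formula for $z_0$.

\emph{Step 3: leaving the Airy region.} Fix a small $\varepsilon>0$ and let $z_\varepsilon=z_0+(\omega'-\omega+\varepsilon)\ell$. The ratio $\Ai'/\Ai$ has a simple pole with residue $1$ at $-\omega$. So \eqref{airy} gives $\delta/(2\varepsilon)\le q(z_\varepsilon)<1$ for large $\rho$. On $[z_1,z_\varepsilon]$ we have $y<0$ and $g(q)\ge q^2/C$, whence $(1/q)'\ge1/C$ by \eqref{sys}. It follows that $0<z_\varepsilon-z_1\le C\varepsilon\ell$, with $C$ independent of $\varepsilon$. On the same interval $y'\le1+\beta$. Letting $\rho\to\infty$ and then $\varepsilon\to0$, we obtain
\begin{equation}\label{z1}
z_0-z_1=(\omega-\omega')\ell+o(\ell),\qquad y(z_1)=-\omega\ell+o(\ell).
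\end{equation}

\emph{Step 4: the boundary layer.} Let $z\le z_1$ and $d=z_1-z$. By \eqref{sys} and the convexity of $g$,
\[
-\frac{q'}q=\frac2{\sigma^2}\Big(\frac{g(q)}q+\frac{|y|}{\rho q}\Big)\ge\kappa:=\frac{2g(1)}{\sigma^2}.
\]
Thus $q(z)\ge e^{\kappa d}$ and $\int_z^{z_1}q\le q(z)/\kappa$. Integrating $y'=1+\beta q$ gives
\begin{equation}\label{ybound}
|y(z)|\le C\ell+d+\beta q(z)/\kappa.
\end{equation}
Together with \eqref{Gamma} and $\ell\le C\rho$, these bounds yield
\[
\Big|\frac{q'}q+\gamma\Big|\le\frac2{\sigma^2}\Big(\frac{\Gamma(q)}q+\frac{|y|}{\rho q}\Big)\le Ce^{-\kappa d/2}+Cc.
\]
Therefore $|\ln q(z)-\gamma d|\le C(1+cd)$.

Now $y(0)=-\eta/c$, while $y(z_1)=O(\ell)=o(1/c)$. So $z_1>0$ and
\begin{equation}\label{int}
\int_0^{z_1}(1+\beta q)\,dz\asymp\frac1c.
\end{equation}
Since $q\ge e^{\kappa d}$ and $\beta\ge c$, this forces $z_1\le C\ln(1/c)$. Then $cz_1\to0$, so $q\asymp e^{\gamma d}$ on $[0,z_1]$. Using \eqref{int} again, we get $\beta e^{\gamma z_1}\asymp1/c$, that is,
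\begin{equation}\label{z1B}
z_1=\frac1\gamma\ln\frac1{\beta c}+O(1)=B-\frac1\gamma\ln\rho+O(1).
\end{equation}
This proves (iii). With \eqref{z1}, it also gives the formula for $z_0$ in (ii).

\emph{Step 5: proof of (iv).} Let $F=U+U'/\gamma$. By \eqref{ode},
\[
\mu F'=\mu+cy+\beta\Gamma(q).
\]
By \eqref{ybound} and (iii), $c\int_0^{z_1}|y|\le Ccz_1(\ell+z_1)+C=O(1)$. Since $1/(\beta c)=\rho/\beta^2$, \eqref{z1B} gives $z_1\le C(1+\ln\rho+|\ln\beta|)$. As $\beta$ is bounded, \eqref{Gamma} then yields
\[
\beta\int_0^{z_1}\Gamma(q)\,dz\le C\beta(1+z_1)^2=O(\ln^2\rho)=o(\ell).
\]
Finally, $F(z_1)=\eta/c+y(z_1)+O(1)$. Integrating back from $z_1$, and using \eqref{z1} and \eqref{z1B}, we find
\[
F(z)=\frac\eta c-B-\omega\ell+z+o(\ell)\qquad\text{uniformly on }[0,z_1].
\]
Both claims in (iv) follow from $U(z)=\gamma\int_0^ze^{-\gamma(z-u)}F(u)\,du$ and $U'=\gamma(F-U)$.
\end{proof}

\section{The Cost of Exploration}

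Unless stated otherwise, $\eta$ and $\beta$ now have the values in \eqref{reduce}. By Assumption \ref{A}, $\eta$ stays in a compact subset of $(0,\infty)$ and $\rho\asymp\lambda/c$. Thus $\lambda/c\to\infty$ places us in the regime \eqref{R}.

\begin{thm}\label{main}
Let Assumption \ref{A} hold, and fix $x>0$.

(i) There are $c_0,C>0$ such that, for all $0<c\le c_0$ and $0<\lambda\le\bar\lambda$,
\[
\frac1C\min\Big\{\frac\lambda c,\Big(\frac\lambda c\Big)^{1/3}\Big\}\le\cE(\lambda,c)\le C\min\Big\{\frac\lambda c,\Big(\frac\lambda c\Big)^{1/3}\Big\}.
\]

(ii) As $\lambda/c\to\infty$, uniformly in $\lambda\le\bar\lambda$,
\[
\cE(\lambda,c)\sim\frac{2\omega}3\,\big(1-e^{-2\mu x/\sigma^2}\big)\Big(\frac{\sigma^4}{2s^2(1+\lambda\theta)}\cdot\frac\lambda c\Big)^{1/3}.
\]
\end{thm}

\begin{proof}
We begin with (ii). Let $D,\Theta,K$ be the functionals of $\pi_\lambda$. Using $\pi_\lambda$ as a competitor in \eqref{U} with other parameters gives
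\begin{equation}\label{conv}
U(x;\eta',\beta')-U(x;\eta,\beta)\ge(\eta'-\eta)\Theta-(\beta'-\beta)K.
\end{equation}
First take $\beta'=\beta$ and $\eta'=(1\pm\frac12)\eta$. These parameters are again in the regime \eqref{R}. By \eqref{Uasy}, the left side of \eqref{conv} equals $(\eta'-\eta)\chi/c+o(\ell)$. The two signs together give
\begin{equation}\label{Theta}
\Theta=\frac\chi c+o(\ell).
\end{equation}
Next take $\eta'=\eta$ and $\beta'=(1+\varepsilon)\beta$, with $0<|\varepsilon|<1$ fixed. Then \eqref{Uasy} and \eqref{conv} give
\[
\varepsilon\beta K\ge\chi\omega\ell\,\big((1+\varepsilon)^{1/3}-1\big)+o(\ell).
\]
Letting $\varepsilon\to0$ from both sides, we obtain $\beta K=\frac13\chi\omega\ell+o(\ell)$. Consequently
\begin{equation}\label{Dasy}
D=U(x)-(\eta-\mu)\Theta+\beta K=\chi\Big(\frac\mu c-B-\frac23\omega\ell\Big)+o(\ell).
\end{equation}
Subtracting this from $V_0(x)$ in \eqref{V0} proves (ii).

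By (ii), there is $R\ge1$ such that (i) holds whenever $\lambda/c\ge R$. In the Appendix we show that $\cE\asymp\lambda/c$ for $\lambda/c\le R$ and small $c$. This proves (i).
\end{proof}

\begin{rem}\label{rem}
(a) As $c\to0$, the loss tends to zero if and only if $\lambda/c\to0$. At a fixed temperature it diverges like $c^{-1/3}$, while the relative loss $\cE/V_0$ is of order $c^{2/3}$.

(b) The gap between the two value functions does not reveal this law. By \eqref{Uasy}, $V_\lambda(x)-V_0(x)=(\chi h+o(1))\lambda/c$ as $\lambda/c\to\infty$.

(c) The law does not depend on the normalization of the entropy. Adding a constant to $\cH$, as in passing to relative entropy with respect to the uniform law, changes only $h$. The theorem holds unchanged provided Assumption \ref{A}(ii) holds for the new $h$.

(d) Suppose instead that $\mu+\lambda h<0$, so that $\eta<0$, and that $a\ge1$. The uniform policy has $D+\lambda S\ge0$. By \eqref{budget} and \eqref{reduce}, any policy with this property has $x+\eta\Theta\ge0$, and hence $D\le x(1+\mu/|\eta|)$. The regularized optimum then earns a vanishing fraction of $V_0(x)$ as $c\to0$.
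\end{rem}

By \eqref{budget}, \eqref{Theta} and \eqref{Dasy}, we have $M=\chi(B+\frac23\omega\ell)+o(\ell)$. To leading order, the loss is thus interest on an excess reserve. We now find the law of this reserve. Let
\[
m(z)=\exp\Big(\frac2{\sigma^2}\int_0^zg'(q(u))\,du\Big)\le e^{\gamma z},\qquad z\ge0,
\]
be the speed density of $\cL$. We use two standard facts about the Green function $G_r$, with respect to Lebesgue measure, of this diffusion killed at $0$ and discounted at rate $r>0$ \cite[Chapter II]{BS}. First, for $z\ge x$, $G_r(x,z)$ is a constant multiple of $m(z)\,\E_z[e^{-r\tau}]$. Second, $G_r(x,z)\le\frac2{\sigma^2}m(z)\int_0^{x\wedge z}du/m(u)$ for all $z$. In the regime \eqref{R} we eventually have $x\le z_0$, so $m\ge1$ on $[0,x]$. Therefore
\begin{equation}\label{green}
G_r(x,z)\le\frac{2x}{\sigma^2}\,m(z)\qquad\text{for all }r,z>0.
\end{equation}
Let $\Pi$ be the law with density $\Ai(u-\omega)^2/\Ai'(-\omega)^2$ on $u>0$. This is the stationary law of the Ferrari--Spohn diffusion \cite{FS}.

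\begin{lem}\label{speed}
In the regime \eqref{R}, if $\xi$ has density proportional to $m$ on $\R_+$, then the law of $(\xi-B)/\ell$ converges to $\Pi$ in total variation. Moreover,
\[
\int_0^\infty m\,dz\asymp c^{-2},\qquad \int_0^\infty|U'-1|\,m\,dz=o(c^{-2}).
\]
\end{lem}

\begin{proof}
Extend $m$ to $\R$ by the same integral, and put $\hat m(t)=m(z_0+\ell t)/m(z_0)$. This function is log-concave, with maximum $1$ at $t=0$. By Proposition \ref{asy}(ii), $\hat m(t)\to\Ai(t-\omega')^2/\Ai(-\omega')^2$ for $t>\omega'-\omega$. By monotonicity, $\hat m(t)\to0$ for $t\le\omega'-\omega$. By log-concavity, $\hat m(t)\le Ce^{-|t|/C}$. The convergence therefore holds in $L^1(\R)$. Since $B>0$ and $(z_0-B)/\ell\to\omega-\omega'$, the first claim follows, and $\int_0^\infty m\asymp\ell\,m(z_0)$.

On $[z_1,\infty)$ the function $|U'-1|$ is bounded, and $U'(z_0+\ell t)\to1$ for $t>\omega'-\omega$. Dominated convergence gives $\int_{z_1}^\infty|U'-1|\,m=o(\int_0^\infty m)$. On $[0,z_1]$, Proposition \ref{asy}(iii) gives $|U'-1|\,m\le C/c$, so this interval contributes $O(c^{-1}\ln(1/c))$.

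Finally, $\cL U'=cU'$ means that $\frac12\sigma^2(mU'')'=cmU'$. Since $mU''\to0$ at infinity,
\[
\int_0^\infty U'm\,dz=-\frac{\sigma^2U''(0)}{2c}=\frac{\eta+\beta g(q(0))}{c}\asymp c^{-2}.
\]
Combining the three estimates proves the remaining claims.
\end{proof}

\begin{thm}\label{reserve}
Let Assumption \ref{A} hold, fix $x>0$, and let $\zeta$ be an independent exponential time of rate $c$. Under $\pi_\lambda$, as $\lambda/c\to\infty$, the conditional law of $(X_\zeta-B)/\ell$ given $\zeta<\tau$ converges to $\Pi$ in total variation.
\end{thm}

\begin{proof}
On $\{\zeta<\tau\}$ the density of $X_\zeta$ is $cG_c(x,\cdot)$. Its total mass is $c\Theta$, which tends to $\chi$ by \eqref{Theta}. Its mass on $[0,x]$ is $O(c)$ by \eqref{green}. Since $\cL U'=cU'$, It\^o's formula gives $\E_z[e^{-c\tau}]=U'(z)/U'(0)$. So on $(x,\infty)$ the density is proportional to $U'm$. As $\int_0^xm=O(1)$, the result follows from Lemma \ref{speed}.
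\end{proof}

One might hope to recover the loss by dropping the randomization after training. Paying the mean of the Gibbs density leaves $D$ unchanged. The other natural choice is the \emph{greedy policy} $\hat\pi_\lambda$, which pays the mode: nothing where $V_\lambda'\ge1$, and $a$ where $V_\lambda'<1$.

\begin{thm}\label{greedy}
Let Assumption \ref{A} hold, and fix $x>0$. For all sufficiently large $\lambda/c$,
\[
V_0(x)-D(x,\hat\pi_\lambda)\asymp\frac\lambda c\asymp\cE(\lambda,c)^3.
\]
In particular, at any fixed temperature the greedy policy loses a fraction of $V_0(x)$ that stays bounded away from zero as $c\to0$.
\end{thm}

\begin{proof}
We have $\hat\pi_\lambda=\pi^{\hat b}$, where $q(\hat b)=-\theta$. This point exists and exceeds $z_0$, because $-1/\beta<-\theta<0$. Proposition \ref{asy}(i) gives $\hat b-z_0\ge\rho g(-\theta)$, and $g(-\theta)>0$.

For the upper bound, \eqref{sys} and $q'<0$ give $y(\hat b)\le\rho g(-\theta)$. On $[z_0,\hat b]$ we have $y'\ge1-\beta\theta=1/(1+\lambda\theta)$, and $y(z_0)=O(\ell)$. Hence $\hat b-z_0\le C\rho$.

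Since $z_0-B=O(\ell)=o(\rho)$, we conclude that $\hat b-B\asymp\rho$. In particular $c\hat b\le C$, so \eqref{V0} applies:
\[
V_0(x)-D(x,\hat\pi_\lambda)=\chi\frac\mu c\,e^{-cB/\mu}\big(1-e^{-c(\hat b-B)/\mu}\big)+O(1)\asymp\rho.
\]
The remaining claims follow from Theorem \ref{main} and $V_0(x)\asymp1/c$.
\end{proof}

\section{Truncation of the Trajectories}

We turn to the horizon. Suppose that each trajectory used for policy evaluation is stopped at an independent exponential time with mean $T$. The expected truncated return is then exactly the untruncated return with discount rate
\[
c'=c+1/T.
\]
Exact policy iteration on these returns is thus the scheme of \cite{BGMW} with $c'$ in place of $c$. Let $V_{\lambda,T}$ and $\pi_{\lambda,T}$ be the corresponding value function and Gibbs policy. We evaluate $\pi_{\lambda,T}$ without truncation, at the true rate $c$.

\begin{thm}\label{horizon}
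Let Assumption \ref{A} hold, fix $x$ and $\lambda$, and put
\[
T_0=\frac1{\gamma\eta}=\frac{\sigma^2(1+\lambda\theta)}{2\mu(\mu+\lambda h)}.
\]
As $c\to0$ and $T\to\infty$, at any relative speed,
\[
\frac{V_{\lambda,T}(x)}{V_\lambda(x)}\sim\frac{cT}{cT+1},\qquad\qquad
\frac{D(x,\pi_{\lambda,T})}{V_0(x)}=\frac{cT^2}{cT^2+T_0}+o(1).
\]
\end{thm}

\begin{proof}
By \eqref{Uasy}, both $cV_\lambda(x)$ and $c'V_{\lambda,T}(x)$ tend to $\chi(\mu+\lambda h)$. This gives the first formula.

In the rest of the proof, $U,\cL,m,\ell,z_0$ refer to the rate $c'$, for which \eqref{R} holds. The functionals $D,\Theta,M$ are those of $\pi_{\lambda,T}$ at the rate $c$. Apply It\^o's formula to $e^{-ct}U'(X_t)$, and use $\cL U'=c'U'$ and $\E[e^{-c\tau}]=1-c\Theta$. This gives
\[
U'(0)(1-c\Theta)-U'(x)=\frac1T\,\E\int_0^\tau e^{-ct}U'(X_t)\,dt=\frac1T\big(\Theta+o(c'^{-2})\big),
\]
where the last step uses \eqref{green} and Lemma \ref{speed}. By Proposition \ref{asy}(iv), $U'(0)\sim1/(T_0c')$ and $U'(x)/U'(0)\to1-\chi$. Dividing by $U'(0)$ and using $1/T\le c'$, we get
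\[
\chi-c\Theta=(1+o(1))\,T_0\Big(\frac1T+\frac1{cT^2}\Big)c\Theta+o(1).
\]
Since $c\Theta\le1$, it follows that
\begin{equation}\label{cTheta}
c\Theta=\chi\,\frac{cT^2}{cT^2+T_0}+o(1).
\end{equation}

It remains to bound $M$. The drift is decreasing, so by Proposition \ref{asy}(ii) it is at most $-1/(C\ell)$ on $[z_2,\infty)$, where $z_2=z_0+\ell$. For $\Psi(z)=((z-z_2)^+)^2$ we therefore have
\[
\cL\Psi\le\sigma^2-\frac{2(z-z_2)^+}{C\ell},\qquad \Psi\ge0,\qquad \Psi(x)=0.
\]
It\^o's formula for $e^{-ct}\Psi(X_t)$ gives $\E\int_0^\tau ce^{-ct}(X_t-z_2)^+dt\le C\ell$. Hence $M\le z_2+C\ell=O(c'^{-1/3})$, and $cM\to0$. Now \eqref{budget} gives $cD=\mu c\Theta+o(1)$, and \eqref{V0} gives $cV_0(x)\to\mu\chi$. The second formula follows from \eqref{cTheta}.
\end{proof}

\begin{rem}
If $c^{-1/2}\ll T\ll c^{-1}$, the truncated problem captures a vanishing fraction of the value, yet its policy earns asymptotically all of the optimal dividends. If $T\ll c^{-1/2}$, the policy earns a vanishing fraction of them. So a horizon chosen to make the value accurate, as in \cite[Theorem 5.5 and Remark 5.6]{BGMW}, is far longer than the policy needs under exponential truncation. The algorithm of \cite{BGMW} truncates at a deterministic time, and Theorem \ref{horizon} does not cover that variant. Our results also do not address sampling error, time discretization or state-dependent drifts.
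\end{rem}

\section{Appendix}

\subsection*{Proof of Theorem \ref{main}(i) for bounded $\lambda/c$}

Fix $R\ge1$ and suppose that $\varrho:=\lambda/c\le R$. We show that $\cE\asymp\varrho$ for small $c$. Constants may depend on $R$. For a given policy, write $\av{f}=\E\int_0^\tau ce^{-ct}f_t\,dt$.

\emph{Step 1: the classical marginal value.} Let $Z(z)=(V_0'(z)-1)/c$, so that $Z(b_0)=0$. On $[b_0,\infty)$ we have $-Z'=(k/c)e^{-k(z-b_0)}$. On $[0,b_0]$, the function $V_0'$ solves $\frac12\sigma^2p''+\mu p'=cp$ with $p(b_0)=1$ and $p'(b_0)=-k$. With $d=b_0-z$, this gives
\[
-V_0''(z)=\frac{\gamma_-(\gamma_++k)e^{\gamma_-d}-\gamma_+(\gamma_--k)e^{-\gamma_+d}}{\gamma_++\gamma_-}.
\]
The right side lies between $ke^{\gamma_-d}$ and $(\gamma_++k)e^{\gamma_-d}$, so $-Z'\asymp e^{\gamma_-d}$ on $[0,b_0]$. It follows that, on $\R_+$,
\begin{equation}\label{Z}
|Z|\ge\frac{|z-b_0|\wedge1}C,\qquad |Z'|\le C(1+|Z|),\qquad \ln(1+|Z|)\le C|z-b_0|.
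\end{equation}
By \eqref{Db}, we also have $V_0'(0)\asymp1/c$ and $A_0:=1-V_0'(x)/V_0'(0)\to\chi$.

\emph{Step 2: estimates for an arbitrary policy.} Put $\Delta_t=|\alpha_t-a\one_{\{X_t>b_0\}}|$ and $A=\av1\le1$. We abbreviate $Z(X_t)$ to $Z$. By \eqref{hjb0} and It\^o's formula, the loss of the policy is
\[
L:=V_0(x)-D(x,\pi)=\av{|Z|\Delta}.
\]

For a bounded interval $I\subset\R_+$, let $\Psi''=\one_I$ and $\Psi(x)=\Psi'(x)=0$. Then $|\Psi'|\le|I|$ and $0\le\Psi(z)\le|I|\,|z-x|$. It\^o's formula for $e^{-ct}\Psi(X_t)$ gives
\[
\tfrac12\sigma^2\av{\one_I(X)}\le|I|\,(2cx+a+cM)\le C|I|,
\]
because $cM\le cx+\mu$ by \eqref{budget}. So the occupation measure has mass at most $1$ and density at most $C$. By \eqref{Z} and then H\"older's inequality,
\begin{equation}\label{occ}
\av{|Z|^{-1/2}}\le C,\qquad \av\Delta\le a^{2/3}\av{|Z|\Delta}^{1/3}\av{|Z|^{-1/2}}^{2/3}\le CL^{1/3}.
\end{equation}

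Next, differentiate \eqref{hjb0} away from $b_0$ and apply It\^o's formula to $e^{-ct}V_0'(X_t)$. This yields
\[
|V_0'(0)(1-A)-V_0'(x)|\le\av{\Delta|Z'|}\le C(\av\Delta+L).
\]
Dividing by $V_0'(0)$, we obtain
\begin{equation}\label{AA}
|A-A_0|\le Cc\,(L+L^{1/3}).
\end{equation}

\emph{Step 3: a test policy.} Let $\varepsilon(z)=\mu\varrho/(R(1+|Z(z)|))\le\mu$. Let $\tilde\pi$ be uniform on $[0,\varepsilon(z)]$ for $z\le b_0$, and uniform on $[a-\varepsilon(z),a]$ for $z>b_0$. Quantities attached to $\tilde\pi$ carry a tilde. Here $\Delta=\varepsilon/2$, so $\tilde L\le C\varrho$.

The drift points toward $b_0$ and has size at least $\mu/2$. It\^o's formula for $e^{-ct}(X_t-b_0)^2$ therefore gives $\mu\av{|X-b_0|}\le\sigma^2+c(x-b_0)^2\le C$. By \eqref{Z},
\begin{equation}\label{test}
\av{\cH(\tilde\pi)}=\av{\ln\varepsilon(X)}\ge\tilde A\ln\varrho-C.
\end{equation}

\emph{Step 4: comparison.} Now let $L=\cE$ and $A$ refer to $\pi_\lambda$, and put $u=L/\varrho>0$. A density on a half-line whose mean is at distance $\Delta$ from the endpoint has entropy at most $1+\ln\Delta$. Write
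\[
\ln\Delta=\ln\varrho+\ln\frac{|Z|\Delta}{\varrho}+\ln\frac1{|Z|}.
\]
By Jensen's inequality, the middle term has average at most $A\ln(u/A)\le A\ln u+1$. The last term has average at most $C$, by \eqref{occ}. Hence
\begin{equation}\label{ent}
\av{\cH(\pi_\lambda)}\le A\ln\varrho+A\ln u+C.
\end{equation}

For every policy, $D+\lambda S=V_0(x)-L+\varrho\av\cH$. Since $\pi_\lambda$ maximizes this quantity, \eqref{test} and \eqref{ent} imply
\[
u-A\ln u\le C+(A-\tilde A)\ln\varrho.
\]
The function $\varrho^{1/3}|\ln\varrho|$ is bounded on $(0,R]$. So \eqref{AA}, applied to both policies, bounds the last term by $Cc(1+u)$. For small $c$ we conclude that
\[
\frac u2-A\ln u\le C.
\]
As $A\le1$, this gives $u\le C$. Then \eqref{AA} gives $A\ge\chi/2$ for small $c$, and the same inequality gives $u\ge1/C$. Thus $\cE=u\varrho\asymp\lambda/c$. \qed

\end{document}
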